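# Limits of nonparametric estimation of a random variance from hitting times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what can be learned about a random variance, independent of the driving Brownian motion, from the successive hitting times of a fixed boundary, observed over a finite horizon on many independent days. The integrated variance has all exponential moments, and the spot variance has no known upper bound. We show that any two $L^1$-dense classes of variance paths, such as polynomials and nowhere differentiable functions, carry laws that give exactly the same distribution of the data. For the mean of a functional growing at most exponentially in the integrated variance, we prove a dichotomy: either a sample mean is unbiased and converges at rate $\sqrt n$, or no consistent estimator exists. An explicit example, in which a constant variance is interrupted by one random pause, shows that the mean integrated variance and the mean quarticity are not identified even when the variance is bounded.

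**Keywords and phrases:** hitting time, stochastic volatility, identification, lower bound, biorthogonal family, Ramsey's theorem.

## 1. Introduction

This paper is about the information that hitting times carry on the variance of a continuous martingale. When the variance is nonrandom, the law of one first hitting time (FHT) determines it through an explicit formula (Potiron (2023)). Kikuchi, Li and Potiron (n.d.), hereafter KLP, turn this formula into estimators of the variance, of functions of it, and of integrals of such functions. In their Section 7, they suggest that the method extends to random variance. The available inverse formula for that case starts from a random distribution function, which is not observed. We determine how far an extension based on the data can go.

We give the statistician all the successive hitting times of each day, and we take the variance independent of the Brownian motion. The data are then a renewal process run on an independent random clock. The closest classical model is the Cox process, in which the renewal process is Poisson. There, the law of the data determines the whole law of the clock (Kallenberg (2017), Chapter 3). We find that Brownian hitting times behave very differently.

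In financial econometrics, Fukasawa (2010) and Fukasawa and Rosenbaum (2012) estimate a random integrated variance from hitting times when the boundary shrinks to zero. Our boundary is fixed, as in KLP. In duration analysis, Abbring (2012) identifies hitting-time models with time-invariant heterogeneity. Alvarez, Borovičková and Shimer (2024) identify the law of a constant drift and variance from two spells, up to the sign of the drift. Escanciano (2016, 2020) shows that such mixture models have functionals which are identified but cannot be estimated regularly. That analysis rests on the range condition of van der Vaart (1991). We know of no earlier characterization of what is identified when the heterogeneity is a whole variance path.

Our contribution has four parts. In the first three, the integrated variance has all exponential moments and the paths range over $L^1$-dense classes, so they have no common upper bound.

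(a) Every law of hitting times with a density and all exponential moments for the number of hits is a linear combination of two laws from the model (Theorem 1 and Corollary 1).

(b) Any two dense classes carry observationally equivalent laws, arbitrarily close to any given law (Theorem 2).

(c) The mean of a functional with at most exponential growth in the integrated variance is identified if and only if it has an unbiased estimator with at most exponential growth in the number of hits. It is then estimable at rate $\sqrt n$, so no slower rate occurs (Theorem 3).

(d) Identification already fails for a bounded variance with two random parameters (Theorem 4).

The proofs borrow three ideas. The first is the use of families biorthogonal to $e^{-j^2x}$, as in the control of the heat equation (Fattorini and Russell (1971)). The second is the use of Ramsey's theorem to make a function depend only on the order of its arguments (Moran, Snir and Manber (1985)). The third, used for (d), is aliasing in random sampling (Shapiro and Silverman (1960)), which we combine with a construction in the manner of Tychonoff (1935).

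Section 2 gives the model and Section 3 the estimation problem. The results are stated in Section 4 and their scope is discussed in Section 5. Section 6 concludes. In the supplementary material, Section 7 constructs the bounded example and Section 8 contains the other proofs.

## 2. Set-up: hitting times with random variance

In this section, we define the data and give their density. Let $X_t=\int_0^t\sigma_s\,dW_s$ for $t\in[0,1]$, where $W$ is a standard Brownian motion. Let $\mathcal L$ be the set of nonnegative elements of $L^1[0,1]$. For $c\in\mathcal L$, we write $V_c(t)=\int_0^tc(s)\,ds$ and $|c|=V_c(1)$.

**Assumption 1.** The variance $\sigma^2$ is a random element of $\mathcal L$, independent of $W$. Its law $\mu$ satisfies $\int e^{r|c|}\mu(dc)<\infty$ for every $r>0$.

For a Borel set $\mathcal D\subset\mathcal L$, we denote by $\mathcal P(\mathcal D)$ the set of such laws carried by $\mathcal D$.

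By scaling, we take the boundary equal to one. We set $t_0=0$ and

$$t_i=\inf\{t>t_{i-1}:X_t-X_{t_{i-1}}\ge1\}\quad\text{or}\quad t_i=\inf\{t>t_{i-1}:|X_t-X_{t_{i-1}}|\ge1\}.\tag{1}$$

These are the one-sided case of the theory in KLP and the two-sided case of their application. All our results hold in both cases.

The *record* of a day is $Y=(t_1,\dots,t_N)$, where $N$ is the number of hits in $[0,1]$. The prices $X_{t_i}$ add no information, since their increments are either constant or independent fair signs. The record takes values in $\mathcal Y=\bigsqcup_{m\ge0}\Delta_m$, where $\Delta_m=\{0<t_1<\dots<t_m<1\}$ carries Lebesgue measure and $\Delta_0$ is a point of mass one.

Let $S_0=0,S_1,S_2,\dots$ be the times (1) for a standard Brownian motion on $[0,\infty)$, and let $N_v=\max\{i:S_i\le v\}$. The increments of $S$ are independent with a common density $p$ and survival function $\overline P$. Extended by zero, $p$ is smooth on $\mathbb R$. In the one-sided and two-sided cases respectively, its Laplace transform is

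$$\widehat p(z^2/2)=e^{-z}\quad\text{or}\quad\widehat p(z^2/2)=1/\cosh z,\qquad\operatorname{Re}z>|\operatorname{Im}z|.\tag{2}$$

Given $\sigma^2=c$, the process $X$ is a Brownian motion run on the clock $V_c$. Thus the record has the conditional density

$$q_c(t_1,\dots,t_m)=\prod_{i=1}^mc(t_i)\,p\big(V_c(t_i)-V_c(t_{i-1})\big)\cdot\overline P\big(V_c(1)-V_c(t_m)\big).\tag{3}$$

For a finite measure $\nu$ on $\mathcal L$, we write $q_\nu=\int q_c\,\nu(dc)$.

## 3. Estimation

In this section, we introduce the targets and the estimator. We observe $n$ independent records $Y_1,\dots,Y_n$ with density $q_\mu$. For a Borel functional $\Phi$ of the path, the target is

$$\theta(\mu)=\int\Phi(c)\,\mu(dc).$$

The quantities in KLP correspond to $k(c(t))$ and to

$$C(c)=\int_{T_-}^{T_+}k(c(t))\,dt,\tag{4}$$

where $k\ge0$ is a known Borel function and $0\le T_-<T_+\le1$. The choice $k(x)=x^2$ gives the quarticity.

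We say that $\theta$ is *identified* on $\mathcal P(\mathcal D)$ if $q_{\mu_1}=q_{\mu_2}$ implies $\theta(\mu_1)=\theta(\mu_2)$ for all $\mu_1,\mu_2\in\mathcal P(\mathcal D)$. If $q_{\mu_1}=q_{\mu_2}$, the triangle inequality gives, for every $n$ and every estimator $\widetilde\theta_n$,

$$\max_{i=1,2}\mathbb E_{\mu_i}\big|\widetilde\theta_n-\theta(\mu_i)\big|\ge\tfrac12\big|\theta(\mu_1)-\theta(\mu_2)\big|.$$

At the other extreme, suppose that a function $\varphi$ of the record satisfies

$$\int_{\mathcal Y}\varphi\,q_c=\Phi(c)\quad\text{for every }c\in\mathcal D.\tag{5}$$

Then we can use the sample mean $\widehat\theta_n$ and the sample variance $\widehat s_n^{\,2}$ of $\varphi(Y_1),\dots,\varphi(Y_n)$. An example is the probability of at least one hit before time $t$, i.e. the distribution function of the FHT.

## 4. Theory

In this section, we first describe which functions can be built from the densities (3). We then deduce what is identified.

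We call *weight* a continuous nondecreasing function $\omega:[0,\infty)\to[1,\infty)$ with $\omega(v)=O(\exp(v^{3/2}))$. With the universal constant $K\ge1$ of Lemma 3 below, we set

$$\|q\|_\omega=\int_{\mathcal Y}K^N\omega(N)\,|q|.$$

Our first result states that the mixing map $\nu\mapsto q_\nu$ reaches every function of finite norm, at a cost bounded by that norm. No smoothness of the function is needed.

**Theorem 1.** *Let $\mathcal D_1,\mathcal D_2$ be dense subsets of $\mathcal L$, let $\omega$ be a weight, and let $q:\mathcal Y\to\mathbb R$ satisfy $\|q\|_\omega<\infty$. There are finite nonnegative measures $\nu_1,\nu_2$, carried by countable subsets of $\mathcal D_1,\mathcal D_2$ respectively, such that*

$$q=q_{\nu_1}-q_{\nu_2}\quad\text{and}\quad\int\omega(|c|)\,(\nu_1+\nu_2)(dc)\le2\|q\|_\omega.$$

**Corollary 1.** *Let $\mathcal D$ be a dense Borel subset of $\mathcal L$. Let $q$ be a probability density on $\mathcal Y$ under which $N$ has all exponential moments. There are $\varepsilon\in(0,1]$ and $\mu_1,\mu_2\in\mathcal P(\mathcal D)$ such that $q_{\mu_1}=\varepsilon q+(1-\varepsilon)q_{\mu_2}$.*

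Corollary 1 applies to the periodic model in Section 7 of KLP, in which the variance restarts after each hit, whenever the nonrandom variance profile is bounded. Thus some population with a positive fraction of periodic days is indistinguishable from one in which the variance never reacts to the hits.

The next result gives exact observational equivalence. For Cox processes, both parts are false in general.

**Theorem 2.** *Let $\varepsilon>0$.*

*(i) Let $\mathcal D_1,\mathcal D_2$ be dense Borel subsets of $\mathcal L$, and let $\mu\in\mathcal P(\mathcal L)$. There are $\mu_1\in\mathcal P(\mathcal D_1)$ and $\mu_2\in\mathcal P(\mathcal D_2)$, both within Prokhorov distance $\varepsilon$ of $\mu$, such that $q_{\mu_1}=q_{\mu_2}$.*

*(ii) Let $\rho$ be a finitely supported law on $(0,\infty)$ with mean $\bar c$, and let $C$ be as in (4). There are $\mu_1,\mu_2\in\mathcal P(\mathcal L)$ such that $q_{\mu_1}=q_{\mu_2}$ and*

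$$\mu_1(c\equiv\bar c)\ge1-\varepsilon,\qquad\mu_2\Big(\Big|C(c)-(T_+-T_-)\int k\,d\rho\Big|\le\varepsilon\Big)\ge1-\varepsilon.$$

In (i), we may take the positive polynomials for $\mathcal D_1$ and the positive, continuous, nowhere differentiable functions for $\mathcal D_2$. No number of days then separates the smooth model from the rough one. In (ii), the daily quarticity can equal $1$ on 99% of the days in one model and exceed $10^6$ on 99% of the days in the other.

We now turn to the dichotomy, for which we need a growth condition.

**Assumption 2.** The set $\mathcal D$ is a dense Borel subset of $\mathcal L$. The Borel functional $\Phi:\mathcal D\to\mathbb R$ satisfies $|\Phi(c)|\le Me^{r|c|}$ for some $M>0$ and $r\ge0$.

**Theorem 3.** *Under Assumptions 1 and 2, the following statements are equivalent.*

*(i) The target $\theta$ is identified on $\mathcal P(\mathcal D)$.*

*(ii) Some sequence of estimators is consistent for $\theta(\mu)$ at every $\mu\in\mathcal P(\mathcal D)$.*

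*(iii) Equation (5) has a solution with $|\varphi|\le M(Ke^r)^N$.*

*In that case, this solution is unique almost everywhere. For every $\mu\in\mathcal P(\mathcal D)$, the variance $s^2$ of $\varphi(Y)$ is finite and*

$$\sqrt n\,\big(\widehat\theta_n-\theta(\mu)\big)\xrightarrow{d}\mathcal N(0,s^2).$$

*If $s>0$, we also have $\sqrt n\,(\widehat\theta_n-\theta(\mu))/\widehat s_n\xrightarrow{d}\mathcal N(0,1)$.*

The rate $\sqrt n$ is optimal unless $\Phi$ is constant. Indeed, the weight of a mixture of two paths cannot be estimated faster, even if the paths are observed.

**Corollary 2.** *Under Assumptions 1 and 2, if $\theta$ is identified on $\mathcal P(\mathcal D)$, then $\Phi$ is $L^1$-continuous. In particular, if $\mathcal D$ is convex, then $\mu(A)$ is not identified for any Borel set $A\subset\mathcal D$ other than $\emptyset$ and $\mathcal D$.*

For instance, let $\mathcal D$ be the smooth positive functions. The distribution functions of $\sigma_t^2$ and of $C(\sigma^2)$ are then not identified at any nontrivial point. Neither is $\mathbb E\,k(\sigma_t^2)$, for any bounded $k$ that is nonconstant on $(0,\infty)$.

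The preceding results use paths with arbitrarily high peaks. The last one shows that an upper bound does not restore identification.

**Theorem 4.** *Let $b>0$. There are two laws for a random interval $I\subset[0,1]$, with different mean lengths, under which the variance $\sigma_t^2=b\,\mathbf 1_{\{t\notin I\}}$ gives the same law of the record. Hence $\mathbb E\int_0^1k(\sigma_t^2)\,dt$ is not identified in this model whenever $k(b)\ne k(0)$.*

## 5. Discussion

In this section, we explain the contrast with Cox processes and state the limits of the results.

First, a Poisson process has $j$ points in clock time $v$ with probability $e^{-v}v^j/j!$. These functions of $v$ span a dense space on compact intervals. For Brownian hitting times, the corresponding functions involve $e^{-j^2/(2v)}$. Since $\sum j^{-2}<\infty$, they admit a biorthogonal family. A signed mixture of clocks can therefore produce exactly a prescribed number of hits, and it can do so in many ways.

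Second, the results do not contradict the theorems of KLP, which assume a nonrandom variance, or results with a shrinking boundary. The constant $K$ is large, and the fraction $\varepsilon$ in Corollary 1 may be very small. We draw no quantitative conclusion about their data.

Third, failure of identification need not mean a large ambiguity. In the two-sided case, optional stopping gives $0\le\mathbb E\int_0^1\sigma_t^2dt-\mathbb EN\le1$. The mean integrated variance is thus known up to one squared tick. Theorem 2 (ii) shows that no such control exists for the median quarticity.

Finally, the variance in Theorem 4 vanishes on an interval. We do not know whether the law of the variance is identified when it is bounded both above and away from zero by known constants.

## 6. Conclusion

With a fixed boundary and a finite horizon, hitting times do not determine the law of an independent random variance. Under Assumptions 1 and 2, a mean functional is either estimated at rate $\sqrt n$ by an unbiased sample mean or not consistently estimable at all. An extension of KLP that recovers the law of a random variance therefore needs assumptions beyond smoothness of the paths or an upper bound on them.

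## References

Abbring, J. H. (2012). Mixed hitting-time models. *Econometrica* **80** 783–819.

Alvarez, F., Borovičková, K. and Shimer, R. (2024). Decomposing duration dependence in a stopping time model. *Review of Economic Studies* **91** 3151–3189.

Escanciano, J. C. (2016). Semiparametric identification and Fisher information. arXiv:1609.06421.

Escanciano, J. C. (2020). Irregular identification of structural models with nonparametric unobserved heterogeneity. arXiv:2005.08611.

Fattorini, H. O. and Russell, D. L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis* **43** 272–292.

Fukasawa, M. (2010). Central limit theorem for the realized volatility based on tick time sampling. *Finance and Stochastics* **14** 209–233.

Fukasawa, M. and Rosenbaum, M. (2012). Central limit theorems for realized volatility under hitting times of an irregular grid. *Stochastic Processes and their Applications* **122** 3901–3920.

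Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer.

Kallenberg, O. (2017). *Random Measures, Theory and Applications.* Springer.

Kikuchi, J. K., Li, C. Y. and Potiron, Y. (n.d.). Nonparametric estimation of hitting-time variance. Manuscript.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* **32** 938–949.

Potiron, Y. (2023). Explicit formula of boundary crossing probabilities for continuous local martingales to constant boundary. arXiv:2312.00287.

Ramsey, F. P. (1930). On a problem of formal logic. *Proceedings of the London Mathematical Society* **30** 264–286.

Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *Journal of the Society for Industrial and Applied Mathematics* **8** 225–248.

Tychonoff, A. (1935). Théorèmes d'unicité pour l'équation de la chaleur. *Matematicheskii Sbornik* **42** 199–216.

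van der Vaart, A. (1991). On differentiable functionals. *The Annals of Statistics* **19** 178–204.

# Supplementary material

## 7. Parametric case

This supplement constructs the two laws of Theorem 4.

*Proof of Theorem 4.* We rescale time, so that the horizon is $[0,b]$ and the variance outside $I$ equals one. We write $I=[b-u-a,\,b-u]$, where $(u,a)$ lies in the triangle $\mathbb T=\{u,a\ge0,\ u+a\le b\}$.

*Step 1: a sufficient condition.* Fix a record $t_1<\dots<t_m$ and set $t_{m+1}=b$. By (3), its density vanishes unless $I$ lies in one of the gaps $[t_{j-1},t_j]$. In that case, it is the density without a pause, with the argument $d=t_j-t_{j-1}$ of the $j$th factor replaced by $s=d-a$. With $x=b-t_j$, the pause lies in this gap when $x\le u\le x+s$.

It follows that a complex measure $\nu$ with density $h$ on $\mathbb T$ satisfies $q_\nu=0$ if, for all $d>0$ and $x\ge0$,

$$\int_0^dp(s)\int_0^sh(x+r,d-s)\,dr\,ds=0,\qquad\int_0^d\overline P(s)\int_0^sh(r,d-s)\,dr\,ds=0.\tag{6}$$

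*Step 2: the density.* Let $\Sigma=\{\operatorname{Re}z\ge7+|\operatorname{Im}z|\}$, and let $\gamma$ be its boundary, oriented upwards. We set

$$\psi_0=z^2/2,\qquad\psi_\pm=(z\pm2\pi i)^2/2.$$

On $\Sigma$, all three have real part at least $(49-4\pi^2)/2>4$. By (2),

$$\widehat p(\psi_+)=\widehat p(\psi_-)=\widehat p(\psi_0).\tag{7}$$

For $u\ge0$ and $a\in\mathbb R$, we define

$$h_0(u,a)=\int_\gamma e^{a\psi_0-z^{3/2}}\Big(\psi_+e^{-u(\psi_+-\psi_0)}-\psi_-e^{-u(\psi_--\psi_0)}\Big)dz.$$

On $\Sigma$, we have $\operatorname{Re}z^{3/2}\ge\cos(3\pi/8)|z|^{3/2}$ and $\psi_\pm-\psi_0=O(|z|)$. On $\gamma$, we also have $\operatorname{Re}\psi_0=O(|z|)$. Thus the integral converges and $h_0$ is continuous. For $a\le0$, we have $|e^{a\psi_0}|\le1$ on $\Sigma$, so Cauchy's theorem gives $h_0(u,a)=0$.

We take $h(u,a)=h_0(u,a-a_0)$, with $a_0\in[0,b)$ to be chosen. Since $h$ vanishes for $a\le0$, the $s$-integrals in (6) may be extended to infinity. The bound $|e^{-(s-r)\psi_0-r\psi_\pm}|\le e^{-4s}$ for $0\le r\le s$ then allows us to integrate in $(r,s)$ first. By (7),

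$$\int_0^\infty p(s)\int_0^se^{-(s-r)\psi_0-r\psi_\pm}dr\,ds=\frac{\widehat p(\psi_0)-\widehat p(\psi_\pm)}{\psi_\pm-\psi_0}=0.$$

This proves the first equation in (6).

The Laplace transform of $\overline P$ is $(1-\widehat p(\psi))/\psi$. With $\overline P$ in place of $p$, the last integral therefore equals $(1-\widehat p(\psi_0))/(\psi_0\psi_\pm)$. After multiplication by $\psi_\pm$, the two terms cancel. This proves the second equation. Hence $q_\nu=0$, and in particular $\nu(\mathbb T)=0$.

*Step 3: the mean length.* Since $\nu(\mathbb T)=0$, we have

$$\int a\,d\nu=\int(a-a_0)\,d\nu=\int_0^{b-a_0}D(y)\,dy,$$

where

$$D(y)=\int_0^\infty(y-u)\,h_0(u,y-u)\,du=\int_\gamma e^{y\psi_0-z^{3/2}}\Big(\frac1{\psi_-}-\frac1{\psi_+}\Big)dz.$$

We move $\gamma$ to the curve $\{\operatorname{Re}\psi_0=49/2,\ \operatorname{Re}z>0\}$. This is allowed because between the two curves there is no pole, $|\arg z|<\pi/4$ and $\operatorname{Re}\psi_0=O(|z|)$. In the variable $\psi_0$, the result is a Laplace inversion integral. Thus $D(y)=O(e^{49y/2})$, and its Laplace transform is

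$$\widehat D(z^2/2)=-32\pi^2\,\frac{e^{-z^{3/2}}}{(z^2+4\pi^2)^2},\qquad z>7.$$

If $D$ vanished on $[0,b]$, this would be $O(e^{-bz^2/2})$ as $z\to\infty$, which is false. We can therefore choose $a_0$ such that $\int a\,d\nu\ne0$.

The real or the imaginary part of $\nu$ is then a signed measure with zero mass, zero record density and nonzero integral of $a$. Its positive and negative parts, once normalized, are the required laws. □

## 8. Proofs

This supplement proves the remaining results of Section 4. By (2) and Markov's inequality, $\mathbb P(N_v\ge j)\le e^{vz^2/2}(2e^{-z})^j$ for every $z>0$. Taking $z=j/v$, and then $z=\log(4\beta)$ with $\beta\ge1$, we obtain

$$\mathbb P(N_v\ge j)\le2^je^{-j^2/(2v)},\qquad\mathbb E\,\beta^{N_v}\le2e^{v\log^2(4\beta)/2}.\tag{8}$$

In particular, $N$ has all exponential moments under Assumption 1.

**Lemma 1.** *For every weight $\omega$, the map $c\mapsto q_c$ is continuous from $\mathcal L$ into the Banach space $\{q:\|q\|_\omega<\infty\}$.*

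*Proof of Lemma 1.* Let $c_j\to c$ in $L^1$. It suffices to treat subsequences that also converge almost everywhere. Since $V_{c_j}\to V_c$ uniformly, (3) gives $q_{c_j}\to q_c$ almost everywhere. Scheffé's lemma gives convergence in $L^1(\mathcal Y)$. By (8), the contribution of $\{N>L\}$ to the weighted norms tends to zero as $L\to\infty$, uniformly in $j$. □

The next lemma gives a family biorthogonal to the convolution powers $p^{*j}$. The infinite convolution in its proof is standard (Hörmander (1983), Section 1.3).

**Lemma 2.** *There are a constant $A\ge1$ and smooth functions $w_l$, $l\ge1$, with compact support in $(0,l]$, such that*

$$\int w_l\,p^{*j}=\mathbf 1_{\{j=l\}}\ \text{ for all }j\ge1,\qquad\int\big(|w_l|+|w_l'|+|w_l''|\big)\le A^l.$$

*Proof of Lemma 2.* We start with the one-sided case, where $p^{*j}$ equals

$$f_j(v)=j(2\pi v^3)^{-1/2}e^{-j^2/(2v)}.$$

Fix $l$ and set $a_i=160/(l+i)^2$. Let $\chi$ be the density of $1/l+\sum_{i\ge1}a_iU_i$, where the $U_i$ are independent and uniform on $[0,1]$. It is supported in $[1/l,161/l]$. Differentiating each of the first $j$ convolution factors once gives

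$$\|\chi^{(j)}\|_1\le\prod_{i\le j}\frac2{a_i}=80^{-j}\Big(\frac{(l+j)!}{l!}\Big)^2\le4^l\,20^{-j}(j!)^2.$$

We write $\Pi(y)=\prod_{j\ne l}(1-y/j^2)=\sum_{j\ge0}b_jy^j$. The product formulas for $\sinh$ and $\sin$ give $|b_j|\le\pi^{2j}/(2j+1)!$ and $|\Pi(l^2)|=1/2$.

Let $\vartheta=\sum_jb_j\chi^{(j)}$. Since $\pi^2<20$, the series converges in $L^1$ together with all its derivatives. Moreover, $\|\vartheta^{(r)}\|_1\le C_r4^l$, with $C_r$ independent of $l$. Integration by parts yields

$$\int\vartheta(x)e^{-yx}dx=\Pi(y)\,\widehat\chi(y),\qquad\text{and we have }\ \widehat\chi(l^2)\ge e^{-161l}.$$

With $x=1/(2v)$, we have $f_j(v)\,|dv|=j(\pi x)^{-1/2}e^{-j^2x}\,|dx|$. Therefore

$$w_l(v)=\frac{\sqrt{\pi x}\;\vartheta(x)}{l\,\Pi(l^2)\,\widehat\chi(l^2)}$$

satisfies $\int w_lf_j=\mathbf 1_{\{j=l\}}$. It is supported in $[l/322,l/2]$. On this interval, $x$, $\sqrt x$ and their first two derivatives in $v$ are bounded by an absolute constant, and $|dv/dx|\le l^2$. The bound $A^l$ follows.

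In the two-sided case, we denote the functions just constructed by $\widetilde w_j$. Let $\xi=2y/(1+y^2)$, and consider the mutually inverse expansions

$$\xi^i=\sum_{j\ge i}\beta_{ij}\,y^j,\qquad y^j=\sum_{l\ge j}\alpha_{jl}\,\xi^l.$$

Here $\alpha_{jl}\in[0,1]$ is the probability that a simple random walk first reaches $j$ at step $l$.

Taking $y=e^{-z}$ in (2) gives $p^{*i}=\sum_j\beta_{ij}f_j$. This series converges in $L^1(e^{-v}dv)$, because $\beta_{ij}$ grows polynomially in $j$. Hence $w_l=\sum_{j\le l}\alpha_{jl}\widetilde w_j$ satisfies

$$\int w_l\,p^{*i}=\sum_j\beta_{ij}\alpha_{jl}=\mathbf 1_{\{i=l\}}.$$

The bound holds after doubling $A$. □

We now use this family to produce exactly one hit in each of $m$ successive stretches of clock time.

**Lemma 3.** *Let $K=3A$. For every $m\ge1$, there is a signed measure $\lambda$ on $\{0\le v_1\le\dots\le v_m\le m\}$, of total variation at most $K^m$, such that for all integers $r_1,\dots,r_m$,*

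$$\int\mathbb P(N_{v_1}=r_1,\dots,N_{v_m}=r_m)\,\lambda(dv)=\mathbf 1_{\{r_1=1,\dots,r_m=m\}}.$$

*Proof of Lemma 3.* For $J=\{i_1<\dots<i_d\}\subset\{1,\dots,m\}$, we set $i_0=0$, $i_{d+1}=m+1$, $y_0=0$ and

$$F_J(y_1,\dots,y_d)=\prod_{a=1}^dw_{i_a-i_{a-1}}(y_a-y_{a-1}).$$

This function is smooth, with compact support in $\{0<y_1<\dots<y_d\le m\}$. Let $\lambda_J$ be the image of $(-1)^d\partial_1\cdots\partial_dF_J\,dy$ under the map defined by $v_j=y_a$ for $i_a\le j<i_{a+1}$. Let $\lambda_\emptyset$ be the unit mass at zero, and let $\lambda=\sum_J\lambda_J$.

The mixed derivative of $F_J$ has at most $2^d$ terms, and each factor is differentiated at most twice. Thus $\lambda_J$ has total variation at most $2^dA^m$. Summing over $J$ gives the bound $(3A)^m$.

Fix integers $0=r_0\le r_1\le\dots\le r_m$, and write $\kappa_a=r_{i_{a+1}-1}$ for $0\le a\le d$. Under the above map, the event that $N_{v_j}\ge r_j$ for all $j$ is the event that $S_{\kappa_a}\le y_a$ for all $a$. Integrating the mixed derivative over this orthant gives

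$$\int\mathbb P(N_{v_j}\ge r_j\ \forall j)\,\lambda_J(dv)=\mathbf 1_{\{\kappa_0=0\}}\,\mathbb E\,F_J(S_{\kappa_1},\dots,S_{\kappa_d})=\mathbf 1_{\{\kappa_a=i_a\text{ for }0\le a\le d\}}.$$

The last equality uses the independent increments of $S$, Lemma 2 and $w_l(0)=0$.

The sum over $J$ thus counts the sets satisfying $i_a=r_{i_{a+1}-1}$ for $0\le a\le d$. Started from $m+1$, this recursion determines at most one set. If $r_j\le j$ for all $j$, the recursion decreases strictly until it reaches zero, so the set exists. Conversely, if the set exists and $i_a\le j<i_{a+1}$, then $r_j\le\kappa_a=i_a\le j$. We have shown that

$$\int\mathbb P(N_{v_j}\ge r_j\ \forall j)\,\lambda(dv)=\mathbf 1_{\{j\ge r_j\ \forall j\}}.$$

Both sides are unchanged when $r$ is replaced by its running maximum. The identity therefore holds for all $r$, and inclusion–exclusion completes the proof. □

Lemma 3 controls only the numbers of hits in short bursts of variance. The record also shows where the hits fall inside each burst. We remove this information with the theorem of Ramsey (1930): given $d$, $H$ and a finite number of colours, there is $R$ such that every colouring of the $d$-subsets of an $R$-element set is constant on the $d$-subsets of some $H$-element subset.

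**Proposition 1.** *Let $\omega$ be a weight. Let $\varphi:\mathcal Y\to\mathbb R$ be measurable, with $|\varphi|\le B\exp(BN^{3/2})$ for some $B$. If $|\int\varphi\,q_c|\le\omega(|c|)$ for all $c\in\mathcal L$, then $|\varphi|\le K^N\omega(N)$ almost everywhere.*

*Proof of Proposition 1.* On $\Delta_0$, the bound follows by taking $c=0$. Let $m\ge1$, and let $t\in\Delta_m$ be a Lebesgue point of $\varphi$. We fix integers $H\ge L\ge m$ and $\varepsilon>0$. Let $B_L$ be a bound for $|\varphi|$ on $\{N\le L\}$.

*Step 1: choice of cells.* For an integer $R$ and $\eta>0$, consider the cells

$$I_{j,a}=(t_j+(a-1)\eta,\ t_j+a\eta),\qquad1\le j\le m,\quad1\le a\le R.$$

They are disjoint subsets of $(0,1)$ when $\eta$ is small.

Let $l=(l_1,\dots,l_m)$ be nonnegative integers with sum $d$, where $1\le d\le L$. With a set $\{a_1<\dots<a_d\}\subset\{1,\dots,R\}$, we associate the box $\prod_iI_{j(i),a_i}\subset\Delta_d$. Here $j(i)=1$ for the first $l_1$ indices, $j(i)=2$ for the next $l_2$, and so on. We split $[-B_L,B_L]$ into finitely many intervals of length at most $\varepsilon$. We colour the set by the interval that contains the mean of $\varphi$ over its box.

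The number of vectors $l$ and the number of colours do not depend on $R$ or $\eta$. We apply Ramsey's theorem once for each $l$. This gives an $R$ such that, for every small $\eta$, all the colourings are constant on some set $E\subset\{1,\dots,R\}$ with $mH$ elements.

With $R$ fixed, we choose $\eta$ so small that the mean of $\varphi$ over every box $\prod_{j=1}^mI_{j,a_j}$ is within $\varepsilon$ of $\varphi(t)$. This is possible because $t$ is a Lebesgue point.

We cut $E$ into consecutive blocks $E_1<\dots<E_m$ of size $H$. We call the cells $I_{j,a}$ with $a\in E_j$ the *$j$th group*. Then there are numbers $f(l)\in[-B_L,B_L]$ with two properties:

- The mean of $\varphi$ over any increasing product of distinct cells, $l_j$ of them from the $j$th group, is within $\varepsilon$ of $f(l)$.
- We have $|f(1,\dots,1)-\varphi(t)|\le\varepsilon$.

We let $f(0)$ be the value of $\varphi$ on $\Delta_0$.

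*Step 2: choice of paths.* For $0=v_0\le v_1\le\dots\le v_m\le m$, let $c_v$ equal $(v_j-v_{j-1})/(H\eta)$ on the $j$th group and zero elsewhere. Then $|c_v|=v_m\le m$. The number of hits in the $j$th group is $\ell_j=N_{v_j}-N_{v_{j-1}}$.

The clock maps the cells of the groups affinely onto intervals of length at most $m/H$. These intervals partition $[0,v_m]$, up to endpoints and degenerate intervals.

On $\{N_{v_m}=d\}$, the vector $(S_1,\dots,S_d)$ has the density

$$\prod_{i=1}^dp(s_i-s_{i-1})\,\overline P(v_m-s_d),\qquad s\in[0,v_m]^d,\quad s_0=0.$$

For $d\le L$, this density is bounded and Lipschitz, uniformly in $v$. Its oscillation on each product of intervals is thus $O(1/H)$. The products in which an interval is repeated have total volume $O(1/H)$. On every other product where the density is not zero, the affine change of variables turns the average of $\varphi$ into one of the means of Step 1. It follows that

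$$\Big|\int\varphi\,q_{c_v}-\mathbb E\big[f(\ell)\,\mathbf 1_{\{N_{v_m}\le L\}}\big]\Big|\le\varepsilon+\frac{C_L}H+\delta_L.\tag{9}$$

Here $C_L$ does not depend on $v$, $H$ or $\varepsilon$, and

$$\delta_L=\mathbb E\big[B\exp(BN_m^{3/2})\,\mathbf 1_{\{N_m>L\}}\big].$$

By (8), $\delta_L\to0$ as $L\to\infty$.

*Step 3: conclusion.* By Lemma 3, the integral of the expectation in (9) against $\lambda$ equals $f(1,\dots,1)$. Since $|\int\varphi\,q_{c_v}|\le\omega(m)$, we obtain

$$|\varphi(t)|\le\varepsilon+K^m\big(\omega(m)+\varepsilon+C_L/H+\delta_L\big).$$

We let $\varepsilon\to0$, then $H\to\infty$, then $L\to\infty$. □

We can now prove the main results.

*Proof of Theorem 1.* By homogeneity, we may assume that $\|q\|_\omega=1$. Let $\mathcal C$ be the convex hull of $0$, of the functions $q_c/\omega(|c|)$ with $c\in\mathcal D_1$, and of the functions $-q_c/\omega(|c|)$ with $c\in\mathcal D_2$. We claim that the closure of $\mathcal C$ contains the unit ball of $\|\cdot\|_\omega$.

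Suppose that some $\widetilde q$ in the unit ball is outside this closure. The Hahn–Banach theorem gives a function $\varphi$, bounded by a multiple of $K^N\omega(N)$, such that $\int\varphi\,x\le1$ for all $x\in\mathcal C$ and $\int\varphi\,\widetilde q>1$. By Lemma 1 and the density of both classes, $|\int\varphi\,q_c|\le\omega(|c|)$ for all $c\in\mathcal L$. Proposition 1 then gives $\int\varphi\,\widetilde q\le\|\widetilde q\|_\omega\le1$, a contradiction.

We choose $x_0\in\mathcal C$ with $\|q-x_0\|_\omega\le1/2$, and repeat the argument with $2(q-x_0)$. By induction, $q=\sum_{j\ge0}2^{-j}x_j$ with $x_j\in\mathcal C$.

Each $x_j$ equals $q_{\nu_{1j}}-q_{\nu_{2j}}$, where $\nu_{ij}$ is a finitely supported nonnegative measure on $\mathcal D_i$ and $\int\omega(|c|)\,(\nu_{1j}+\nu_{2j})(dc)\le1$. Since $\omega\ge1$, the measures $\nu_i=\sum_j2^{-j}\nu_{ij}$ are finite. They have the required properties. □

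*Proof of Corollary 1.* Let $\omega(v)=1+\sum_{r\ge1}\varepsilon_re^{rv}$, where $\varepsilon_r>0$ satisfies

$$\varepsilon_r\le2^{-r}e^{-r^3}\quad\text{and}\quad\varepsilon_r\int(Ke^r)^Nq\le2^{-r}.$$

Since $rv\le v^{3/2}+r^3$, this is a weight, and $\|q\|_\omega<\infty$. Theorem 1 gives $q_{\nu_1}=q+q_{\nu_2}$, where $|c|$ has all exponential moments under both measures. We divide by the mass of $\nu_1$, which is one plus the mass of $\nu_2$. □

In the remaining proofs, we take $\omega(v)=\exp(v^{3/2})$ unless stated otherwise.

*Proof of Theorem 2.* Suppose that two finitely supported laws $\mu_1',\mu_2'$ satisfy $\|q_{\mu_2'}-q_{\mu_1'}\|_\omega\le\delta$. Theorem 1 gives $q_{\mu_2'}-q_{\mu_1'}=q_{\nu_1}-q_{\nu_2}$. Integrating over $\mathcal Y$ shows that $\nu_1$ and $\nu_2$ have the same mass $a$, and $a\le\delta$. The laws

$$\mu_i=\frac{\mu_i'+\nu_i}{1+a}$$

satisfy Assumption 1 and $q_{\mu_1}=q_{\mu_2}$. Moreover, $\mu_i$ differs from $\mu_i'$ by at most $\delta$ on every Borel set. It remains to find suitable $\mu_i'$ with $\delta$ arbitrarily small.

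For (i), we approximate $\mu$ by a finitely supported law. We obtain $\mu_i'$ by moving its atoms slightly into $\mathcal D_i$. Lemma 1 makes $\delta$ as small as we wish.

For (ii), let $\mu_1'$ be the unit mass at the constant path $\bar c$. Let $\mu_2'$ be the law of the path that takes independent values with law $\rho$ on $J$ equal subintervals of $[0,1]$. As $J\to\infty$, the law of large numbers gives, in probability,

$$V_c(t)\to\bar ct\ \text{ for every }t,\qquad C(c)\to(T_+-T_-)\int k\,d\rho.$$

For a fixed record and large $J$, the values $c(t_1),\dots,c(t_m)$ are independent and bounded, with mean $\bar c$. The other factors in (3) are bounded and converge in probability to constants. Hence $q_{\mu_2'}\to q_{\bar c}$ pointwise. Scheffé's lemma and (8) give convergence in $\|\cdot\|_\omega$. □

*Proof of Theorem 3.* Under (iii), Assumption 1 and (8) show that $\varphi(Y)$ has all moments. Its mean is $\theta(\mu)$ by Fubini's theorem. This gives (ii) and both central limit theorems. Clearly, (ii) implies (i).

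Assume (i). By Theorem 1, every $q$ with $\|q\|_\omega<\infty$ can be written as $q_{\nu_1}-q_{\nu_2}$, for finite measures on $\mathcal D$ under which $|c|$ has all exponential moments. We define

$$\Lambda(q)=\int\Phi\,d\nu_1-\int\Phi\,d\nu_2.$$

If $(\nu_1',\nu_2')$ is another such representation, then $\nu_1+\nu_2'$ and $\nu_1'+\nu_2$ give the same record density, and hence have the same mass. After normalization, (i) shows that both representations give the same value. Thus $\Lambda$ is well defined and linear.

The functional $\Lambda$ is bounded, by the estimate in Theorem 1 and Assumption 2. Therefore $\Lambda(q)=\int\varphi\,q$ for some $\varphi$ bounded by a multiple of $K^N\omega(N)$. Taking $q=q_c$ with $c\in\mathcal D$ gives (5).

By Lemma 1, the bound $|\int\varphi\,q_c|\le Me^{r|c|}$ extends from $\mathcal D$ to $\mathcal L$. Proposition 1, applied to $\varphi/M$ with the weight $e^{rv}$, gives (iii). Uniqueness follows by applying Lemma 1 and Proposition 1 to arbitrarily large multiples of the difference of two solutions. □

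*Proof of Corollary 2.* Continuity follows from Theorem 3 (iii) and Lemma 1. A convex set is connected, so its only continuous indicator functions are constant. □
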